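# The cost of cache obliviousness for randomized processor allocation on anonymous multicores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast $p$ synchronous cores can scan an array of $n$ words with $O(n/B)$ cache misses when they have no ids and do not know $p$. Simultaneous writes to a block are queued. Let $M$ and $B$ be the cache and block sizes, let $K=n/p$, and assume $B^2\le M\le K$. If $B$ is known, the optimal expected time is
$$\Theta\Big(K+\sqrt{B\log n/\log 2B}\Big).$$
For cache oblivious algorithms it is the same expression with $\sqrt K$ in place of $B$, whatever the true block size. So optimal speed-up is possible cache obliviously if and only if $K=\Omega((\log n/\log\log n)^{2/3})$, while the threshold for a known constant block size is $\sqrt{\log n}$. We also obtain a tight trade-off between time and cache misses for choosing distinct ids from a range of size $O(p)$, when $p\ge n2^{-\sqrt{\log n}}$.

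Our algorithms succeed with high probability. They use queued fetch-and-add and a zero-initialized address space of size $n^{1+o(1)}$. The lower bounds allow arbitrary read-modify-write operations, unlimited memory and knowledge of $p$ within a factor of two.

## 1 Introduction

Scanning is the simplest cache oblivious computation. To add 1 to every entry of an array, the core with id $i$ walks through the $i$-th segment of length $n/p$. This is optimal in time and cache misses, and the block size never appears in the program.

Sharma and Sen [13] consider multicores whose cores have no ids and do not know their number. Such cores must divide the work by writing to shared memory, where they obstruct each other. We ask whether cache obliviousness is still free for them, and show that it is not.

**The model.** There are $p$ cores, each with a constant number of registers and an initially empty private cache of $M$ words. Shared memory consists of words of $\Theta(\log n)$ bits, grouped into blocks of $B$ words. Apart from the input it is initially zero. As in [13], the cache is tall and $n\ge Mp$. Thus with $K=n/p$,
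$$B^2\le M\le K. \tag{1}$$

The cores are *anonymous*. They start together, run the same program with independent random bits, and know $n$ but not $p$.

In each synchronous step a core does a constant amount of word arithmetic (we include rounded roots, logarithms and random choices) and makes at most one memory access. A read returns the value held at the start of the step. Cores that write to the same block in the same step receive it one after another, in arbitrary order. Each may read and update one word of the block, so fetch-and-add is available. Counters of this kind are also used in [13].

There are two performance measures.

1. **Cache misses.** A core incurs a miss when it accesses a block of which it has no valid copy. A write invalidates the other copies. If $x\ge2$ cores write to one block in one step, we add $x^2$ *block misses* to the total.
2. **Time.** A step lasts as long as its longest queue of writers, and at least one unit. Reads are not queued.

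A program cannot observe either measure. A **cache aware** algorithm may use $M$ and $B$. A **cache oblivious** algorithm may not, and it must meet its bound on cache misses for all $M,B$ satisfying (1).

We study two problems. In *scanning*, 1 is to be added to each word of an array of length $n$. In *naming*, the cores must choose distinct ids from a range of size $O(p)$.

Logarithms are binary and $n$ is large. "W.h.p." means with probability $1-n^{-c}$ for any desired constant $c$. Our algorithms are correct w.h.p. and have no information about $p$. In our lower bounds the algorithm is given $p$. For every number of cores between $p/2$ and $p$, it must meet its expected cost bounds and be correct with probability at least $1/2$.

### 1.1 Previous Related Work

Cache oblivious algorithms were introduced by Frigo et al. [8]. Cole and Ramachandran [7] analyze block misses for resource oblivious algorithms, in which a scheduler assigns the tasks. Sharma and Sen [13] dispense with the scheduler. Their cores write to random array positions, estimate $p$ from the gaps and compute ids. This incurs $O(p)$ expected block misses and takes $O(n/p)$ time when $K\ge\log n$. They give no lower bound.

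Chlebus, De Marco and Talo [6] assign the names $1,\dots,p$ to anonymous PRAM processors. Their model has no caches and no charge for contention.

Our time measure is that of the concurrent-read queue-write PRAM of Gibbons, Matias and Ramachandran [9], applied to blocks. They solve linear compaction in $O(\sqrt{\log n})$ expected time. We borrow their idea of throwing items into an oversized array and then compacting it, and we compact with combining trees [14]. MacKenzie [11] proved an $\Omega(\log\log\log n)$ randomized lower bound for linear compaction, and further bounds appear in [12]. There all processors have ids and may help, so those bounds are incomparable with ours.

Anderson and Yang [2] use Turán's theorem to trade contention against steps and against the number of distinct variables accessed. Alistarh, Gelashvili and Nadiradze [1] extend the step bound to randomized leader election. We take from these papers the idea of following processors that have not yet seen one another. Their arguments assume a bound on contention in every execution and construct one slow execution. We need long queues to occur in a typical execution.

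Obliviousness is known to have a cost for sorting without a tall cache and for permuting [5], for searching [3], and for broadcasting in networks [4]. We know of no such result for scanning.

The table compares bounds for scanning with $O(n/B)$ cache misses.

| Cores | Model | Time | Optimal speed-up | Source |
|---|---|---|---|---|
| with ids, $p$ known | oblivious | $\Theta(K)$ | always | folklore |
| anonymous | oblivious | $O(K)$ if $K\ge\log n$ | if $K\ge\log n$ | allocation of [13] |
| anonymous | aware | $\Theta\big(K+\sqrt{B\log n/\log 2B}\big)$ | iff $K=\Omega\big(\sqrt{B\log n/\log 2B}\big)$ | this paper |
| anonymous | oblivious | $\Theta\big(K+K^{1/4}\sqrt{\log n/\log 2K}\big)$ | iff $K=\Omega\big((\log n/\log\log n)^{2/3}\big)$ | this paper |

### 1.2 Our Work

Define
$$S(b)=\sqrt{\frac{b\log n}{\log 2b}},\qquad \tau(q)=\frac{\log n}{q\,\log\big(2(\log n)/q^2\big)}.$$

**Theorem 1.1.** *Under (1), consider algorithms for anonymous cores that scan with $O(n/B)$ expected cache misses.*

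*(a) The optimal expected time of a cache aware algorithm is $\Theta(K+S(B))$.*

*(b) The optimal expected time of a cache oblivious algorithm is $\Theta(K+S(\sqrt K))$, on every machine satisfying (1).*

The time in (b) is $O(K)$ exactly when $K^{3/2}\log 2K=\Omega(\log n)$. This gives the exponent $2/3$ in the table.

For example, take $K=\sqrt{\log n}$ and $B=O(1)$. The cache aware time is $\Theta(\sqrt{\log n})$, and the cache oblivious time is $\Theta((\log n)^{5/8}/\sqrt{\log\log n})$. The gap arises only for fine-grained work, and it does not affect the sorting and convex hull bounds of [13].

**Theorem 1.2.** *Assume (1), let $p\ge n2^{-\sqrt{\log n}}$, and let $1\le q\le\sqrt{\log n}$ be an integer. The optimal expected time for naming with $O(qp)$ expected cache misses is $\Theta(\tau(q))$. It is attained cache obliviously.*

So with $O(1)$ misses per core, naming takes $\Theta(\log n/\log\log n)$ time. Reaching time $O(\sqrt{\log n})$ requires $\Omega(\sqrt{\log n})$ misses per core.

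Sections 2 and 3 give the algorithms. The main work is in the lower bounds. Section 4 derives them from one theorem, which says that cores writing to few blocks cannot quickly cover a fixed part of memory. It also shows that superlinear address space is necessary for the fastest scans. Section 5 proves that theorem.

## 2 Some basic algorithms

Every auxiliary shared variable is placed in a block of its own. Spacing the variables $\lceil\sqrt n\rceil$ apart achieves this without knowing $B$. Once a better upper bound on $B$ is available, we use it as the spacing.

Our algorithms always stop after $O(n)$ steps, and a step costs $O(n^2)$ in either measure. Events of probability $n^{-3}$ can therefore be ignored when we bound expected costs.

### 2.1 Counting in a forest

Consider a forest of identical complete trees in which a node of height $j\ge1$ has $g_j\ge2$ children. Suppose each participating core has chosen a leaf. For a leaf $v$, let $x_v$ be the number of cores that chose it. For any other node $v$, let $x_v$ be the number of its children with a core in their subtree.

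**Lemma 2.1.** *Each core can learn the number $c$ of cores in its tree and a rank in $\{0,\dots,c-1\}$, distinct within the tree. This takes $O(\max_{\text{leaves }v}x_v+\sum_jg_j)$ time and $O(\sum_vx_v^2)$ cache misses.*

**Proof.** Each core does a fetch-and-add of 1 at its leaf and keeps the returned value as its offset. The core that receives 0 represents the leaf.

We then proceed upwards, one level at a time. The representative of $v$ reads the counter of $v$, adds it to the counter of the parent, and stores the returned value as the offset of $v$. If that value is 0, it also represents the parent. At the end each root holds its total $c$.

The representatives now pass $c$ and the sums of offsets down the tree. The rank of a core is the sum of its own offset and those on its path. A node $v$ accounts for $O(x_v)$ accesses and one queue of length $x_v$. $\square$

**Lemma 2.2.** *Suppose $p'\le n$ cores choose independently and uniformly among $L\ge 2^yp'$ leaves, where $y\ge1$. Then w.h.p. each leaf is chosen by $O(1+(\log n)/y)$ cores.*

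**Proof.** Some leaf is chosen $x$ or more times with probability at most $L(p'/L)^x\le n2^{-y(x-1)}$. $\square$

### 2.2 Estimating the number of cores

We sample at geometrically changing rates, as is customary for multiple access channels [10].

**Lemma 2.3.** *W.h.p., all cores learn the same number $\hat p\in[p,4p]$ in $O(\sqrt{\log n}+\log K)$ time with $O(p)+n^{o(1)}$ cache misses, using $o(n)$ addresses.*

**Proof.** Let $h=\lceil\sqrt{\log n}\rceil$ and $H=2^h$. In round $i=1,2,\dots$ each core volunteers with probability $\pi_i=\min(1,H^i/n)$. The volunteers choose random leaves in a new binary tree with $H^4$ leaves and find their number $c_i$ by Lemma 2.1. If $c_i\ge H$ or $\pi_i=1$, the representative of the root writes $\hat p=\lceil 2c_i/\pi_i\rceil$ to a fixed word. All cores read this word after every round and stop when it is nonzero.

Since $H=\omega(\log n)$, Chernoff bounds give the following for all rounds w.h.p. If $p\pi_i\ge H/4$, then $c_i$ is within a factor 2 of $p\pi_i$. Otherwise $c_i<H$. Also $c_i=p$ when $\pi_i=1$. Hence $\hat p\in[p,4p]$.

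Round $i+1$ takes place only if $pH^i/n<2H$. So there are $O(1+(\log K)/h)$ rounds, each with at most $4H^2$ volunteers. By Lemmas 2.1 and 2.2, the counting in one round takes $O(h)$ time and $n^{o(1)}$ misses.

A core misses on the fixed word only at its first read, after the word is written, or after volunteering. There are $n^{o(1)}$ variables, spaced $\lceil\sqrt n\rceil$ apart. $\square$

## 3 Randomized processor allocation

### 3.1 Basic structure of the algorithm

The cores first spread over many more than $p$ leaves, so that the first queues are short. They then climb trees to come together again. More leaves mean a longer climb. A larger arity saves cache misses during the climb but lengthens its queues.

**Lemma 3.1.** *Suppose $p'\le n$ cores know a power of two $P$ with $p'\le P=O(p')$, and integers $g\ge2$ and $q\ge1$. W.h.p. they obtain distinct ids below $2P$, and they partition the array into intervals, one per core, with lengths between $n/(2p')-1$ and $2n/p'+1$. The time is*
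$$O\Big(\frac{\log n}{q\log g}+qg+\log\log n\Big)$$
*w.h.p. The expected number of cache misses is $O(qp')$, and $O(Pg^q)$ variables are used.*

**Proof.** Let $\mu$ be the smaller of $P$ and the least power of two that is at least $\log^2n$. Take $Z=P/\mu$ trees. In each, the lowest $q$ levels have arity $g$ and the remaining $\log\mu$ levels are binary. The forest has $P$ nodes of height $q$ and $Pg^q$ leaves. Each core chooses a random leaf and we apply Lemma 2.1. The time bound follows from Lemma 2.2.

At each height up to $q$ there are at least $P$ nodes, and $x_v$ is at most the number of cores below $v$. Each such height therefore contributes at most $p'+p'^2/P\le2p'$ to $\mathbb E\sum x_v^2$. Higher up there are fewer than $P$ nodes, each with $x_v\le2$. This bounds the misses.

W.h.p. every tree receives between $p'/(2Z)$ and $2p'/Z\le2\mu$ cores. This is trivial if $Z=1$, and otherwise the mean is $\Omega(\log^2n)$.

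Consider the core of rank $r$ among the $c$ cores of tree $z\in\{0,\dots,Z-1\}$. It takes the id $2\mu z+r$ and the array positions in
$$\Big[\tfrac nZ\big(z+\tfrac rc\big),\ \tfrac nZ\big(z+\tfrac{r+1}c\big)\Big).\qquad\square$$

### 3.2 Detailed analysis

**Proof of the upper bound in Theorem 1.2.** Run Lemma 2.3. Under the assumption on $p$, it takes $O(\sqrt{\log n})$ time and $O(p)$ misses. Round $\hat p$ up to a power of two $P$, and use the spacing $\lceil4n/\hat p\rceil\ge B$.

Put $x=(\log n)/q^2\ge1$ and apply Lemma 3.1 with $g=\lceil2\sqrt x\rceil$. Then $\log g=\Theta(\log 2x)$ and $qg=O(\sqrt{\log n})$. The time is $O(\tau(q)+\sqrt{\log n})$. This is $O(\tau(q))$, because $\tau(q)=\sqrt{\log n}\cdot\sqrt x/\log 2x$. The address space is $O(ng^q)=n^{1+o(1)}$. $\square$

**Proof of the upper bounds in Theorem 1.1.** The algorithm has four steps.

1. Run Lemma 2.3 and put $\hat K=\lceil4n/\hat p\rceil\in[K,5K]$. The cache aware algorithm sets $b=B$. The cache oblivious algorithm sets $b=\lceil\hat K^{1/2}\rceil$. In both cases $B\le b\le4\sqrt K$, and from now on variables are spaced $b$ apart.
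2. Put $S=S(b)$ and $\ell=\max(\hat K,\lceil S\rceil)$. Each core stays with probability $\hat K/\ell$ and otherwise halts.
3. The remaining cores run Lemma 3.1 with $g=2b$, $q=\lceil S/b\rceil$, and $P$ the least power of two that is at least $10n/\ell$.
4. Starting simultaneously, they update their intervals from left to right.

The number $p'$ of remaining cores has mean in $[n/\ell,5n/\ell]$. If $\ell=\hat K$, all cores stay. Otherwise $S>K\ge b/4$, and $S^2\le b\log n$ gives $S<4\log n$, so Chernoff bounds apply. In both cases $n/(2\ell)\le p'\le10n/\ell$ w.h.p.

*Time.* We have $(\log n)/(q\log g)\le S$ and $qg\le2S+2b$. Also $S=\Omega(\sqrt{\log n})$, which absorbs the term $\log\log n$. Step 1 takes $O(S+\log K)$ time and Step 4 takes $O(\ell)$. The total is $O(K+S(b))$, as required in both cases.

*Cache misses.* Step 1 costs $O(p)+n^{o(1)}=O(n/B)$ by (1). Step 3 costs $O((S/b+1)n/\ell)=O(n/B)$.

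For Step 4, suppose first that every interval has length at least $2B$. Then a block is shared by at most two cores, and the right one leaves it before the left one arrives. So there are $O(n/B)$ misses and no block misses. If some interval is shorter, then $\ell=O(B)$. Since $\ell\ge B^2$, this forces $B=O(1)$. Each block is then accessed $O(1)$ times, and the cost is again $O(n/B)$.

*Address space.* We have $g^q\le2b\cdot2^{(S/b)\log 2b}=2b\,n^{1/S}$ and $b^2\le16\ell$. The address space is therefore $O(n+Pg^qb)=O(n^{1+1/S})$. $\square$

## 4 Lower bounds

We work in a stronger model. There is a set $U$ of $N\ge m^2$ cores, each with its own deterministic program. Each core is *present* independently with probability $\rho=m/N$, and only the present cores run.

Words may be arbitrarily long, local computation is free, and the initial memory is fixed. A write may be any read-modify-write operation on one word. Simultaneous writes are served according to a fixed order on $U$.

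*Word time* is defined like time, except that only writes to the same word form a queue. It is at most the time for every block size. Given $B$ and $q$, call a write *early* if its core has so far written to at most $q$ distinct blocks, counting this write.

**Theorem 4.1.** *Let $B,q,T$ be positive integers with $q\le T$ and*
$$80\,qT\log(8BT/q)\le\log m. \tag{2}$$
*Put $\theta=m^{-1/(80T)}$ and fix a set $A$ of words. The probability that the word time is at most $T$ and more than $\theta^8(|A|+m)$ words of $A$ receive an early write is at most $\theta$.*

The function $(8BT/q)^q$ increases on $1\le q\le T$. So (2) implies
$$8T\le(8BT/q)^q\le1/\theta. \tag{3}$$

To apply the theorem to an anonymous randomized algorithm, give every member of $U$ an independent random string. The theorem holds for each choice of the strings, and hence on average. Conditioned on the number of present cores, the execution is one of the anonymous algorithm.

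We take $m=3p/4$. The number of present cores then lies in $[p/2,p]$ with probability $1-o(1)$ as $p$ grows. An event that has probability at least $1/4$ for every such number has overall probability greater than $1/8\ge\theta$.

### 4.1 Scanning

**Proof of the lower bounds in Theorem 1.1.** Put $b=B$ in case (a) and $b=\lfloor\sqrt K\rfloor$ in case (b). In both cases the algorithm makes at most $an/b$ expected misses when the block size is $b$, for some constant $a\ge1$. In case (b) this holds because block size $b$ and cache size $b^2$ satisfy (1). With our fixed order of service, the accesses of a cache oblivious algorithm are the same on every machine.

Let $T_0$ bound the expected time on the actual machine, and put $T=\lceil8T_0\rceil$. By Markov's inequality, with probability at least $1/4$ all of the following hold:

- the scan is correct;
- the word time is at most $T$;
- there are at most $8an/b$ misses for block size $b$.

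In particular $T\ge K\ge b$. If $K\ge\log n$, then $S(b)\le K$ and we are done. So assume $p>n/\log n$.

Put $q=\min(T,\lceil16aT/b\rceil)$ and consider an execution with the three properties. If $q=T$, every write is early. Otherwise at most $8an/(bq)\le n/(2T)$ cores write to more than $q$ blocks of size $b$, since the first access of a core to a block is a miss. These cores write at most $n/2$ words.

In both cases at least $n/2>\theta^8(n+m)$ words of the array receive an early write. Theorem 4.1 with block size $b$ shows that (2) must fail. Since $T/b\le q\le17aT/b$, we get
$$1360\,a\,\frac{T^2}{b}\log(8b^2)>\log m .$$
Hence $T=\Omega(S(b))$. $\square$

### 4.2 Naming

**Proof of the lower bound in Theorem 1.2.** Write $q_0$ for the parameter of that theorem. Suppose the range has size at most $ap$, the expected number of misses is at most $aq_0p$, and the expected time is at most $T_0$. Here $a\ge1$ is a constant.

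Regard each block as one long word, so that Theorem 4.1 is used with $B=1$. Add a new array $A$ indexed by the possible ids, and let each core finish by writing to the entry for its id. Put
$$T=\lceil8T_0+a\rceil+1,\qquad q=\min(T,\lceil32aq_0\rceil).$$

With probability at least $1/4$, the ids are distinct, the extended algorithm takes time at most $T$, and the original algorithm makes at most $8aq_0p$ misses. Then at most $p/4$ of the final writes fail to be early. So at least $p/4$ words of $A$ receive an early write.

If (2) held, (3) would give $\theta^8(|A|+m)\le(a+1)p/(8T)\le p/8$, contradicting Theorem 4.1. Therefore
$$80\,qT\log(8T/q)>\log m .$$
As $q\log(8T/q)\le3T$, this gives $T=\Omega(\sqrt{\log n})=\Omega(q_0)$, and hence $q=\Theta(q_0)$.

With $y=T/q\ge1$ and $x=(\log n)/q_0^2\ge1$, the inequality says that $y\log 8y=\Omega(x)$. So $y=\Omega(x/\log 2x)$ and $T=\Omega(\tau(q_0))$. $\square$

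### 4.3 Address space

**Corollary 4.2.** *Suppose that, for every number of cores in $[p/2,p]$, an anonymous algorithm completes the scan within time $T\le\log n/(200\log\log n)$ with probability at least $1/2$. Then its address space has size $n^{1+\Omega(1/T)}$.*

**Proof.** We may take $T$ to be an integer. Since $p\ge n/T$, condition (2) holds with $B=q=1$. Let $A$ be the whole address space, so that $|A|\ge n\ge m$.

In a successful execution at least $n/T$ cores write, and the first write of each is early. A word receives at most $T$ writes in time $T$. So at least $n/T^2$ words receive an early write. Theorem 4.1 gives $n/T^2\le2\theta^8|A|$, and (3) gives $|A|\ge n\theta^{-6}$. $\square$

In this range of times, when $K=O(S)$, the address space $O(n^{1+1/S})$ of our scan is thus optimal up to the constant multiplying $1/S$.

## 5 Bounding the early writes

This section proves Theorem 4.1.

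### 5.1 Basic structure of the proof

We reveal the present cores gradually and keep most of them hidden. The hidden cores have never seen one another. Call the expected number of hidden writers of a block its load.

Among the first writes, almost all must go to words of load at most $m^{-\Omega(1/T)}$, or some queue is longer than $T$. Later, cores can aim at a common word without forming a long queue only if most pairs of them would already have met. This limits the factor by which the load can grow each time the cores write to a new block. After $q$ blocks the load is still small.

Revealed cores may communicate freely and may direct the hidden ones. We show that only a few cores are revealed while their writes are still early.

Let $X$ be the set of present cores. The *weight* of $Y\subseteq U$ is $w(Y)=\rho|Y|$. Put
$$\lambda=\theta^{20}=m^{-1/(4T)},\qquad\Lambda=\theta^{17}.$$
Note that $\rho\le1/m\le\lambda$.

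A step is *fresh* for a core if in that step it writes to a block to which it has not written before. The *type* of a core is the list $\sigma=(s_1,\dots,s_j)$ of its fresh steps so far. We put $s_0=0$.

The procedure below defines integers $k_1,k_2,\ldots\ge0$. In terms of these, let
$$\lambda_\sigma=\lambda\prod_{i=1}^j40B\,(k_{s_i}+1)(s_i-s_{i-1}). \tag{4}$$

After $t$ steps the procedure has a set $E$ of *exposed* cores, a disjoint set $D$ of *undecided* cores, and a graph $G$ on $D$. Initially $E=\emptyset$, $D=U$, and $G$ has no edges. It maintains three invariants.

* **(I1)** The sets $X$ consistent with everything revealed are exactly the sets $E\cup I$ with $I\subseteq D$ independent in $G$.
* **(I2)** Each $u\in E\cup D$ has the same accesses and responses in steps $1,\dots,t$ for all consistent $X$ containing $u$.
* **(I3)** No core of $D$ has more than $q$ fresh steps. For each block $\beta$ and each $\sigma=(s_1,\dots,s_j)$ with $1\le j\le q$ and $s_j\le t$, the following set has weight at most $\lambda_\sigma$: the cores of $D$ whose type begins with $\sigma$ and which write to $\beta$ in step $s_j$.

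By (I2), we know the operation that each core of $E\cup D$ performs in step $s=t+1$ if it is present. For $s\le T$, this step is processed as follows.

1. Let $F_1$ be the set of cores of $D$ for which $s$ is the $(q+1)$-st fresh step. Let $F_2$ be the set of cores of $D$ whose neighbourhood in $G$ has weight more than $\theta^5$.

2. Take the cores of $D\setminus(F_1\cup F_2)$ for which $s$ is fresh. Divide them into *groups* according to their type before step $s$ and the word they write in step $s$. A group $W$ of type $\sigma=(s_1,\dots,s_j)$ is *$k$-crowded* if
$$w(W)\ge40k(s-s_j)\lambda_\sigma .$$
Let $k_s$ be the largest $k\in\{1,\dots,T+1\}$ for which the $k$-crowded groups have total weight at least $\sqrt m$. If there is none, let $k_s=0$. If $k_1+\dots+k_s>T$, the procedure *aborts*.

3. Otherwise $k_s\le T$. Let $F_3$ be the union of the $(k_s+1)$-crowded groups, so that $w(F_3)<\sqrt m$. Put $F=F_1\cup F_2\cup F_3$.

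4. For distinct $u\in E\cup D$ and $v\in D\setminus F$, draw an *arc* $u\to v$ if in step $s$ the core $u$ accesses a block to which $v$ writes in one of the steps $1,\dots,s$. Let $G^+$ be the graph on $E\cup D$ formed by the edges of $G$ and these arcs, with directions ignored.

5. Reveal the set $R$ of cores of $X\cap D$ that lie in $F$ or have a $G^+$-neighbour in $X$. Put $E'=E\cup R$. Let $D'$ consist of the cores of $D\setminus(F\cup R)$ that have no $G^+$-neighbour in $E'$. Let $G'$ be the restriction of $G^+$ to $D'$.

Only item 5 uses new information about $X$.

### 5.2 Detailed analysis

**Lemma 5.1.** *The triple $(E',D',G')$ satisfies the invariants for $s$ steps. Moreover, (I3) for $s$ steps holds for the larger set $D\setminus F$.*

**Proof.** (I1) Suppose a consistent set $X_0$ produces $R$. Its members outside $E'$ avoid $F$ and have no $G^+$-neighbour in $X_0$. So they form an independent subset of $D'$.

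Conversely, let $I'\subseteq D'$ be independent in $G'$, and put $X=E'\cup I'$. No member of $I'$ lies in $F$ or has a $G^+$-neighbour in $X$. Since $R$ is independent in $G$, the set $X$ was consistent before the step. Each member of $R\setminus F$ has a $G^+$-neighbour in $X_0$, and that neighbour lies in $E$ or was itself put in $R$. So $X$ also produces exactly $R$.

(I2) Let $u\in X$ access block $\beta$ in step $s$. Let $v\in X$ be another core that writes to $\beta$ in one of the steps $1,\dots,s$. Then $v\in E$, or $v\in F$, or $u\to v$ is an arc. In each case $v\in E'$. The response to $u$ is thus determined by the operations of $E'\cup\{u\}$ in steps $1,\dots,s$, and these are known.

(I3) The old bounds persist when cores are removed, and $F_1$ has been removed. A core of $D\setminus F$ for which $s$ is fresh lies in a group of weight less than $40(k_s+1)(s-s_j)\lambda_\sigma$. At most $B$ groups of type $\sigma$ write to any one block. By (4), their total weight is at most $\lambda_{(s_1,\dots,s_j,s)}$. $\square$

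By (I1), the conditional probability of an independent set $I=X\cap D$ is proportional to $(\rho/(1-\rho))^{|I|}$. Subsets of independent sets are independent. Comparing each $I\supseteq J$ with the sets obtained from it by deleting any part of $J$, we get
$$\Pr[J\subseteq I]\le\rho^{|J|}\qquad\text{for all }J\subseteq D. \tag{5}$$

**Lemma 5.2.** *If the procedure does not abort in step $s$, then for every block the cores of $D\setminus F$ that write to it in steps $1,\dots,s$ have weight at most $\Lambda$.*

**Proof.** By Lemma 5.1, the weight is at most the sum of $\lambda_\sigma$ over the types of lengths $1,\dots,q$ within the first $s$ steps.

For a type of length $j$ we have $\sum_i(k_{s_i}+1)\le2T$ and $\sum_i(s_i-s_{i-1})\le T$. The inequality of arithmetic and geometric means gives $\lambda_\sigma\le\lambda(80B(T/j)^2)^j$.

There are at most $(eT/j)^j$ such types. Together they contribute at most $\lambda f(j)$, where $f(j)=(80eB(T/j)^3)^j$. For $j<T$ we have $f(j+1)/f(j)\ge80/e^2>2$. By (3), the sum is therefore at most
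$$2\lambda f(q)\le\lambda(8BT/q)^{3q}\le\theta^{17}.\qquad\square$$

The next lemma shows that few pairs of cores within a group exclude one another.

**Lemma 5.3.** *For $k\ge1$, a $k$-crowded group $W$ contains at least $\big(w(W)/(4k\rho)\big)^k$ sets of size $k$ that are independent in $G$.*

**Proof.** Let $W$ have type $\sigma=(s_1,\dots,s_j)$, and write $\sigma_i$ for the prefix of length $i$. Every edge inside $W$ comes from an arc $u\to v$ drawn in some step $r<s$. In that step $u$ accessed the block first written by $v$ in step $s_i$, for some $i$ with $s_i\le r$.

Fix $u$. For each $i$ there are $s-s_i$ choices of $r$, and each determines the block. By (I3), the heads in $W$ of all arcs leaving $u$ have weight at most
$$\sum_{i=1}^j(s-s_i)\lambda_{\sigma_i}\le d,\qquad\text{where } d=2(s-s_j)\lambda_\sigma .$$
Indeed, $s-s_i\le2(s-s_{i+1})(s_{i+1}-s_i)$, so by (4) each term of the sum is at most half the next.

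Neighbourhoods within $W$ thus have average weight at most $2d$. Let $W_0$ consist of the members of $W$ for which this weight is at most $4d$. Then $w(W_0)\ge w(W)/2$.

Choose $k$ members of $W_0$ one at a time, avoiding the earlier choices and their neighbours. Each choice excludes weight at most $4d+\rho\le5d$. Since $w(W)\ge20kd$, weight at least $w(W)/4$ is always available. This gives at least $(w(W)/4\rho)^k$ ordered tuples, and we divide by $k!\le k^k$. $\square$

**Lemma 5.4.** *Condition on everything revealed before step $s$. With probability at least $1-8T\theta^5-8\theta^{20}$, some word has at least $k_s$ writers in step $s$.*

**Proof.** We may assume $k=k_s\ge1$. Let $\mathcal J$ be the family of independent $k$-sets that lie inside a single $k$-crowded group. Such a group has $w(W)/(4k)\ge10\lambda$, and their total weight is at least $\sqrt m$. Lemma 5.3 gives
$$\rho^k|\mathcal J|\ge\frac{\sqrt m}{4k}(10\lambda)^{k-1}. \tag{6}$$

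Call $J\in\mathcal J$ *free* for $I=X\cap D$ if $I$ contains no member of $J$ and no neighbour of one. Groups avoid $F_2$. So by (5), a given $J$ fails to be free with probability at most $k(\theta^5+\rho)\le2k\theta^5$. By Markov's inequality, at least half of $\mathcal J$ is free except with probability $4k\theta^5\le8T\theta^5$.

Let $\mathcal B$ be the family of independent sets $I$ for which at least half of $\mathcal J$ is free, but no group contains $k$ members of $I$. If $I\in\mathcal B$ and $J$ is free for $I$, then $I\cup J$ is independent. Its probability is at least $\rho^k$ times that of $I$.

Exactly one group contains $k$ or more members of $I\cup J$, and it contains at most $2k-1$ of them. So any one set arises from at most $\binom{2k-1}{k}\le4^{k-1}$ pairs $(I,J)$. Summing over all pairs gives
$$\Pr[\mathcal B]\cdot\tfrac12\rho^k|\mathcal J|\le4^{k-1}.$$
Using (6) and $k-1\le T$, we obtain
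$$\Pr[\mathcal B]\le\frac{8k(0.4)^{k-1}}{\sqrt m\,\lambda^{k-1}}\le8m^{-1/4}\le8\theta^{20}.$$

Outside the two exceptional events, some group has $k$ present members. They all write to the same word in step $s$. $\square$

**Proof of Theorem 4.1.** Suppose the procedure aborts in step $s$, and the conclusion of Lemma 5.4 holds in each of the steps $1,\dots,s$. Then the word time is at least $k_1+\dots+k_s>T$. By (3), the probability that the procedure aborts while the word time is at most $T$ is therefore at most
$$T(8T\theta^5+8\theta^{20})\le\theta/2. \tag{7}$$

Call an exposed core *ordinary* if it was not in $F_1$ in the step in which it was exposed. We bound the expected number of ordinary cores exposed in one step, using (5). They are of three kinds.

* *Members of $F_2$.* By Lemma 5.2, the heads of the arcs leaving one core in one step have weight at most $\Lambda$. So $G$ has at most $NT\Lambda/\rho$ edges, and $w(F_2)\le2mT\Lambda/\theta^5\le m\theta^{11}/4$.
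* *Members of $F_3$.* These have weight less than $\sqrt m\le m\theta^{40}$.
* *Ends of new arcs inside $X$.* The conditional expected number of such arcs is at most $(|E|+m)\Lambda$. Since $\mathbb E|E|\le\mathbb E|X|=m$, they have at most $4m\theta^{17}$ ends in expectation.

The sum is at most $m\theta^{11}$. There are at most $T$ steps, and a core writes at most $T$ words in them. So the expected number of words written by ordinary cores in these steps is at most $T^2m\theta^{11}$.

Let $Y$ be the number of words of $A$ that receive an early write in a step processed without aborting. Consider such a write, made by $u$ in step $s$.

If $u\in E\cup F$, then $u$ is exposed by the end of the step. It is ordinary, since a core exposed as a member of $F_1$ makes no early write from that step on.

Otherwise $u\in D\setminus F$. By Lemma 5.2 and (5), a fixed word is written by such a core in step $s$ with probability at most $\Lambda$. Hence
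$$\mathbb EY\le T^2m\theta^{11}+T|A|\theta^{17}\le\theta^9(|A|+m)/64 .$$

By Markov's inequality, $Y>\theta^8(|A|+m)$ has probability at most $\theta/64$. If the word time is at most $T$ and the procedure does not abort, then $Y$ counts all the words of $A$ that receive an early write. Adding (7) completes the proof. $\square$

**Remark.** The threshold $(\log n/\log\log n)^{2/3}$ does not depend on charging every step for its longest queue. Suppose time is only the larger of the number of steps and the length of the longest queue in the whole execution.

Let the procedure abort only when $k_s=T+1$, and use $k_{s_i}+1\le2T$ in Lemma 5.2. The same proof gives Theorem 4.1 with $\log(8BT)$ in (2). Section 4.1 then gives $T^2\log(8bT)=\Omega(b\log n)$. For $T=O(K)$ and $b=\lfloor\sqrt K\rfloor$, this is again $K^{3/2}\log 2K=\Omega(\log n)$.

## 6 Future Work

Our algorithms need all cores to start together, and it would be useful to know the corresponding bounds when cores arrive over time. Also, Theorem 4.1 lets only the present cores act. In linear compaction the processors without an item may help as well. We do not know whether the argument extends to that setting.
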